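# One Path, One Trajectory: A Short Proof of the Game Representation of Backward Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward attribution methods explain a prediction by sending a signal from the output of a network to its inputs. Zimmermann et al. (2026) showed that two such methods, the gradient and $\alpha\beta$ Layer-wise Relevance Propagation (LRP), are differences of occupation measures of two-player games at equilibrium. We give a shorter proof that treats both at once. Each network path of non-zero weight is followed by exactly one game trajectory. Probability times discount is the magnitude of the path's weight, and the last player to hold the turn is its sign. Summing over paths gives both representations, with no recursion on occupation measures. The proof covers biases, stabilizers, skip connections and max pooling, describes all equilibria at every temperature, and extends to attention.

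## 1 Introduction

Attribution maps are used to find and repair faults in trained models, so it matters what a backward rule computes. Zimmermann et al. (2026) answer this question with two games played from output to input. Their Stopping Game represents the gradient, and their Routing Game represents the whole $\alpha\beta$-LRP family. We reprove these two results, their Theorems 1 and 2, in the detailed form given in their appendices. The original proofs are the only ones we know.

**Network paths as game trajectories.** A game state records a node and the player in turn. The original proofs follow both players' copies of every node through the network and subtract them layer by layer. Along a fixed path, however, the turn is determined: it changes exactly at the negative edges. The gradient and LRP are themselves sums over paths of products of edge coefficients. It therefore suffices to check, on a single edge, that

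$$\text{probability}\times\text{discount}\times(-1\text{ if the turn changes})=\text{coefficient of the backward rule}.$$

**Consequences of the path view.** *(i)* The two inductions that compute occupation measures are replaced by one counting lemma. *(ii)* Skip connections and pooling become entries of a matrix, and the signed input layer needs no separate treatment. *(iii)* Each occupation measure of the Routing Game is identified individually: the two players collect the positive and the negative path relevances.

**Contributions.** *(i)* We derive the gradient, LRP and attention representations from the same lemma. *(ii)* We solve the Routing Game at all temperatures in one pass, by recognizing its exponentiated values as the activations of a network in which sums are replaced by $\ell^{1/\tau}$-norms. The games and the representation theorems are due to Zimmermann et al.; our contribution is the proof, which uses none of their results.

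## 2 Related Work

**Games on networks.** Gaubert and Vlassopoulos (2025) identify the activations of a ReLU network with the values of a stopping game and give a path integral for the output. Part (i) of Theorem 1 is essentially their result, and we prove it as they do, by comparing recursions. Zimmermann et al. (2026) connect such games to attribution. Their Lemma 1 expands the *forward* Stopping Decomposition by the parity of negative weights on a path, and is the closest precursor of our Lemma 1. They prove it by induction and do not use it in the proof of either representation. We apply the parity idea directly to trajectories, for an arbitrary matrix of edge coefficients.

**Path sums and relevance.** The path form of the chain rule goes back to Bauer (1974). LRP is due to Bach et al. (2015). Schnake et al. (2022) assign relevance to walks, and Xiong et al. (2026) treat it as a signed measure on walks. Zhang et al. (2018) realize the case $\beta=0$ as an absorbing Markov chain. Gibaru and Nyiri (2026) characterize LRP by a different principle, relative-entropy minimization over flows.

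**Weighted random walks.** Sampling a sum of matrix products by a reweighted random walk is the von Neumann–Ulam method (Forsythe and Leibler, 1950). The version that counts every visit, as an occupation measure does, is due to Wasow (1952). Oktay et al. (2021) sample paths to estimate gradients. Encoding signs by two copies of each node is the double cover of a signed graph (see Gremban, 1996). Lemma 1 combines these classical devices.

## 3 Backward Attribution

We identify the signs $\pm$ with $\pm1$ and put $[t]^p=\max(pt,0)$, so that $[t]^p-[t]^{-p}=pt$. A *network* is a finite directed acyclic graph with four kinds of nodes:

- An *input* has activation $a_j=x_j$.
- A *neuron* has $z_j=b_j+\sum_i a_iW_{ij}$, gate $g_j=\mathbf 1[z_j>0]$ and activation $a_j=[z_j]^+$.
- An *addition node* sums two distinct operands.
- A *pooling node* takes the maximum of its operands. Its *winner* is the maximal operand of smallest index.

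The output is $f(x)=a_u$ for a sink $u$. Derivatives are taken with gates and winners held fixed. They are ordinary derivatives away from ties, and follow the convention $\mathrm{ReLU}'(0)=0$ at ties.

**Edge coefficients.** Fix $\alpha,\beta,\varepsilon\ge0$; the usual condition $\alpha-\beta=1$ will not be needed. For a neuron $j$ let $\Sigma_j^\pm=\sum_i[a_iW_{ij}]^\pm+[b_j]^\pm$ and, with $0/0=0$,

$$\rho_{ij}=\alpha\,\frac{[a_iW_{ij}]^+}{\Sigma_j^++\varepsilon}-\beta\,\frac{[a_iW_{ij}]^-}{\Sigma_j^-+\varepsilon}.\tag{1}$$

The local derivatives $J_{ij}$ and the LRP coefficients $K_{ij}$ are as follows, with all other entries zero.

| Node $j$ | Node $i$ | $J_{ij}$ | $K_{ij}$ |
|---|---|---|---|
| neuron | any predecessor | $g_jW_{ij}$ | $g_j\rho_{ij}$ |
| addition | either operand | $1$ | $1/2$ |
| pooling | the winner | $1$ | $1$ |

The $\alpha\beta$-LRP relevance is defined by $R_u=f(x)$ and $R_i=\sum_jK_{ij}R_j$ for $i\ne u$. For layered networks the rule is usually written without the factor $g_j$. Theorem 2 covers that form too.

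**Path sums.** A *path* $P:j\to i$ is a sequence $j=j_0,\dots,j_n=i$, with $n\ge0$, in which each $j_k$ is a predecessor of $j_{k-1}$. For a matrix $M$ put $M(P)=\prod_{k=1}^nM_{j_kj_{k-1}}$. Multiplying out the chain rule and the definition of $R$ gives

$$\frac{\partial a_j}{\partial a_i}=\sum_{P:j\to i}J(P),\qquad R_i=f(x)\sum_{P:u\to i}K(P).\tag{2}$$

## 4 Attribution as a Game

**Common setup.** Both games have players $+$ and $-$. Each node $j$ has two *node states* $s_{j,q}$, where the *mover* $q$ is the player in turn. Play runs against the edges and ends at an input or by earlier absorption. Seen from the mover, the rules do not depend on $q$, so one value per node suffices.

Equilibria are understood as in Zimmermann et al. (2026). A policy profile is a *subgame-perfect Nash equilibrium* (SPNE) if, at every state, the mover's choice is optimal given the values of the successor states. The Routing Game's payoffs are defined by this recursion. For the Stopping Game it is equivalent to the usual definition by the one-deviation property: in a finite game of perfect information, a profile is subgame perfect exactly when no mover gains by changing a single decision (Osborne and Rubinstein, 1994, Chapter 6). The *stop-at-ties equilibrium* stops when indifferent and picks the maximal operand of smallest index at pooling nodes.

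Every transition carries a non-negative discount. Let $d_t$ be the product of the first $t$ discounts along the trajectory $\zeta$. The *discounted occupation measure* is

$$\Gamma(s'\mid s)=\mathbb E\Big[\sum_td_t\,\mathbf 1\{\zeta_t=s'\}\ \Big|\ \zeta_0=s\Big],\qquad \Gamma(s')=\Gamma(s'\mid s_{u,+}).\tag{3}$$

### 4.1 The Stopping Game

Each player maximizes their expected discounted payoff minus the opponent's. The rules at $s_{j,q}$ are these.

- **Input.** Player $r$ receives $[x_j]^{rq}$.
- **Neuron.** Stopping ends play without payment. Continuing pays $[b_j]^{rq}$ to player $r$. Play then moves to $s_{i,\,q\operatorname{sgn}W_{ij}}$ with probability $|W_{ij}|/\gamma_j$ and discount $\gamma_j=\sum_i|W_{ij}|$, or ends if $\gamma_j=0$.
- **Addition.** Chance picks an operand uniformly. The mover is kept and the discount is $2$.
- **Pooling.** The mover picks an operand and keeps the turn. The discount is $1$.

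The *Stopping Decomposition* assigns a pair $(\hat a_j^+,\hat a_j^-)$ to each node. At inputs, $\hat a_j^q=[x_j]^q$. At neurons,

$$\hat z_j^q=[b_j]^q+\sum_{i,p}[W_{ij}]^{pq}\,\hat a_i^p,\qquad \hat a_j^q=\mathbf 1[\hat z_j^+>\hat z_j^-]\,\hat z_j^q.\tag{4}$$

An addition node adds the pairs of its operands, and a pooling node copies the pair of its winner.

**Theorem 1 (Gradient representation).**

*(i) The value of $s_{j,q}$ to its mover is $a_j$. The SPNEs are exactly the profiles that continue when $z_j>0$, stop when $z_j<0$, and pick maximal operands at pooling nodes.*

*(ii) Under the stop-at-ties equilibrium,*

$$\frac{\partial a_j}{\partial a_i}=q\,\big(\Gamma(s_{i,+}\mid s_{j,q})-\Gamma(s_{i,-}\mid s_{j,q})\big).$$

*In particular, $\partial f/\partial x_i=\Gamma(s_{i,+})-\Gamma(s_{i,-})$.*

*(iii) Under the same equilibrium, player $r$'s expected discounted payoff from $s_{j,q}$ is $\hat a_j^{rq}$, and $\Gamma(s_{i,p}\mid s_{j,q})=\partial\hat a_j^{rq}/\partial\hat a_i^{rp}\ge0$.*

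The proof is in Appendix B.

### 4.2 The Routing Game

The Routing Game has a temperature $\tau>0$ and logarithmic values $V$. We state its rules in terms of the mover's exponentiated value $U=e^V\ge0$, with $\log0=-\infty$ and $0\log0=0$. At inputs we put $U_i=x_i$, of either sign. As in the original game, operands of addition and pooling nodes are assumed non-negative. This only restricts inputs that feed such a node directly.

- **Routing.** Each neuron $j$ has a routing state for each stream $\kappa\in\{+,-\}$ and each mover. Its actions are the predecessors $i$, the bias and an outside option, with masses $m_i=[U_iW_{ij}]^\kappa$, $m_{\mathrm{bias}}=[b_j]^\kappa$ and $m_\perp=\varepsilon$. The mover chooses a distribution $\nu$ on actions to maximize
$$\sum_c\nu_c\log m_c-\tau\sum_c\nu_c\log\nu_c.\tag{5}$$
We write $U_j^\kappa$ for the exponential of the maximum. Action $i$ leads to node $i$ with the same mover, and the other two actions end play. If all masses vanish, the outside option is taken by convention.
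- **Neuron.** At $s_{j,q}$ the mover stops for the score $0$ or continues for the score $U_j^+-U_j^-$. The larger score is $U_j$. On continuing, chance picks $\kappa$ uniformly, and play enters stream $\kappa$ with mover $q\kappa$.
- **Addition and pooling.** The moves are those of Section 4.1. The value $U_j$ is the sum, respectively the maximum, of the operands' values $U_i$.

In (3), entering the $+$ stream has discount $2\alpha$ and entering the $-$ stream has discount $2\beta$. All other transitions have discount $1$. These discounts do not enter the values.

Write $\|m\|_{1/\tau}=(\sum_cm_c^{1/\tau})^\tau$. Define activations $a_j(\tau)$ by the forward pass of Section 3, with each pre-activation replaced by

$$z_j(\tau)=\|m_j^+\|_{1/\tau}-\|m_j^-\|_{1/\tau},\qquad m_j^\kappa=\Big(\big([a_i(\tau)W_{ij}]^\kappa\big)_i,\ [b_j]^\kappa,\ \varepsilon\Big).\tag{6}$$

**Theorem 2 ($\alpha\beta$-LRP representation).**

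*(i) For every $\tau>0$, we have $U_j=a_j(\tau)$. The SPNEs are exactly the profiles that route by the Gibbs policy $\nu_c\propto m_c^{1/\tau}$, continue when $z_j(\tau)>0$, stop when $z_j(\tau)<0$, and pick operands maximizing $a_i(\tau)$ at pooling nodes.*

*(ii) At $\tau=1$, we have $U_j^\kappa=\Sigma_j^\kappa+\varepsilon$, $z_j(1)=z_j$ and $a_j(1)=a_j$.*

*(iii) Under the stop-at-ties equilibrium at $\tau=1$,*

$$\Gamma(s_{i,\pm})=\sum_{P:u\to i}[K(P)]^\pm,\qquad R_i=f(x)\,\big(\Gamma(s_{i,+})-\Gamma(s_{i,-})\big).$$

*An addition state passes half of its occupation to each operand, and a pooling state passes all of it to the winner. If there are no addition nodes, deleting the factors $g_j$ from $K$ leaves $R$ unchanged.*

The proof is in Appendix C.

### 4.3 Attention with a fixed reference policy

Fix a softmax attention matrix $A$. One head computes $O_{td}=\sum_{k,e}A_{tk}X_{ke}W_{ed}+b_d$ from signed inputs $X$. Put

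$$v_{kd}^\kappa=\sum_e[X_{ke}W_{ed}]^\kappa+[b_d]^\kappa,\qquad Z_{td}^\kappa=\sum_kA_{tk}v_{kd}^\kappa.$$

At the output $(t,d)$, chance picks a stream $\kappa$ as in Section 4.2, with no option to stop. The mover then draws a key $k$ from a distribution $\nu$ maximizing $\sum_k\nu_kV_{kd}^\kappa-\mathrm{KL}(\nu\,\|\,A_{t\cdot})$. Here $V_{kd}^\kappa$ is the log-value of the next state. That state is a routing state with $\tau=1$ and $\varepsilon=0$, in which the input $(k,e)$ has mass $[X_{ke}W_{ed}]^\kappa$ and the bias has mass $[b_d]^\kappa$. States of value $-\infty$ absorb the play.

**Theorem 3 (Attention).** *This subgame has an SPNE. Let $\Gamma^O$ and $\Gamma^X$ be the differences between the two players' occupations entering and leaving the head under it. Then*

$$\Gamma^X_{ke}=\sum_{t,d}\Big(\alpha\,\frac{A_{tk}[X_{ke}W_{ed}]^+}{Z_{td}^+}-\beta\,\frac{A_{tk}[X_{ke}W_{ed}]^-}{Z_{td}^-}\Big)\Gamma^O_{td},\tag{7}$$

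*which is rule (1) with $\varepsilon=0$ for the affine map $X\mapsto O$.*

The proof is in Appendix D.

## 5 Discussion & Conclusion

The original proof of each of Theorems 1 and 2 takes three inductions, with further cases for addition and pooling. Two of each three concern the forward pass and the equilibrium. We keep their principle, backward induction, but work with the mover's value alone, so that the Bellman equation is visibly a forward pass. The third induction, which computes the occupation measure, is removed in both cases. In its place stand Lemma 1 and the one-line identities (9) and (11). The Stopping Decomposition is no longer needed to reach the equilibrium or the gradient.

Lemma 1 uses no property of ReLU or of equilibria. To represent another backward rule, it is enough to find a game whose equilibrium produces that rule's coefficient on each edge.

### AI Use Statement

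This note, including its proofs, was written by an AI system.

---

# Supplementary Materials

## A Path Lifting

Fix a policy profile. A *round* is the part of a play from one node state to the next. Its *weight* $w(s\to s')$ is its probability times its discount. Both factors multiply along a trajectory, so for node states definition (3) reads

$$\Gamma(s'\mid s)=\sum_{s=s_0,\dots,s_n=s'}\ \prod_{k=1}^nw(s_{k-1}\to s_k).\tag{8}$$

**Lemma 1 (Path lifting).** *Let $M$ be a real matrix with $w(s_{j,q}\to s_{i,p})=[M_{ij}]^{pq}$ for all $i,j,p,q$. Then*

$$\Gamma(s_{i,p}\mid s_{j,q})=\sum_{P:j\to i}[M(P)]^{pq},\qquad \Gamma(s_{i,+}\mid s_{j,q})-\Gamma(s_{i,-}\mid s_{j,q})=q\sum_{P:j\to i}M(P).$$

*Proof.* Group the terms of (8) by the path $P$ that they follow. If $M(P)=0$, all these terms vanish. Otherwise exactly one sequence of movers starting from $q$ has non-zero weight: the one that changes the turn at the negative entries of $M$ and nowhere else. Its weight is $|M(P)|$ and its last mover is $q\operatorname{sgn}M(P)$. Thus $P$ contributes $[M(P)]^{pq}$. The second formula follows from $[t]^q-[t]^{-q}=qt$. ∎

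## B Stopping Game

*Proof of Theorem 1.*

**Equilibrium.** Let $U_j$ be the value to the mover at node $j$, so that the opponent's value is $-U_j$. At an input, $U_j=x_j$. At a neuron, stopping is worth $0$ and continuing is worth

$$b_j+\sum_i|W_{ij}|\operatorname{sgn}(W_{ij})\,U_i=b_j+\sum_iW_{ij}U_i.$$

An addition node is worth the sum of its operands' values, and a pooling node their maximum. This is the network's forward recursion, so $U_j=a_j$ and continuing is worth $z_j$. The optimal choices are therefore those listed in (i).

**Gradient.** Under the stop-at-ties equilibrium, a round from a neuron has probability $g_j[W_{ij}]^{pq}/\gamma_j$ and discount $\gamma_j$; there is no such round if $\gamma_j=0$. A round from an addition node to an operand has weight $\frac12\cdot2$, and a round from a pooling node to its winner has weight $1$. Both keep the mover. In all cases,

$$w(s_{j,q}\to s_{i,p})=[J_{ij}]^{pq}.\tag{9}$$

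Lemma 1 and (2) give (ii).

**Stopping Decomposition.** By (4), $\hat z_j^+-\hat z_j^-=b_j+\sum_iW_{ij}(\hat a_i^+-\hat a_i^-)$. Hence $\hat a^+-\hat a^-$ obeys the forward recursion and equals $a$, and the indicator in (4) is $g_j$. Put $c_j=x_j$ at inputs, $c_j=g_jb_j$ at neurons and $c_j=0$ elsewhere. By (9), the definition of $\hat a$ becomes

$$\hat a_j^{rq}=[c_j]^{rq}+\sum_{i,p}w(s_{j,q}\to s_{i,p})\,\hat a_i^{rp}.$$

Player $r$ receives $[c_j]^{rq}$ at $s_{j,q}$, so this is also the recursion for that player's expected discounted payoff. The chain rule applied to it expresses $\partial\hat a_j^{rq}/\partial\hat a_i^{rp}$ as the sum (8). This proves (iii). ∎

## C Routing Game

The next lemma is the classical Gibbs variational principle. We include the proof by the arithmetic–geometric mean inequality, which also handles zero masses.

**Lemma 2 (Routing value).** *For $m\ge0$, the exponential of the maximum of (5) is $\|m\|_{1/\tau}$. If $m\ne0$, the unique maximizer is $\nu_c\propto m_c^{1/\tau}$.*

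*Proof.* The exponential of (5) is

$$\Big(\prod_{c:\,\nu_c>0}\big(m_c^{1/\tau}/\nu_c\big)^{\nu_c}\Big)^\tau\ \le\ \Big(\sum_{c:\,\nu_c>0}m_c^{1/\tau}\Big)^\tau\ \le\ \|m\|_{1/\tau}.$$

The first inequality is tight exactly when $m_c^{1/\tau}/\nu_c$ is constant on the support of $\nu$. The second is tight exactly when that support contains every action of positive mass. For $m\neq0$ the two conditions together say $\nu_c\propto m_c^{1/\tau}$. For $m=0$ they always hold. ∎

*Proof of Theorem 2.*

**Equilibrium.** By Lemma 2, $U_j^\kappa$ is $\|\cdot\|_{1/\tau}$ of the masses of stream $\kappa$, and the Gibbs policy is the only optimal routing unless all masses vanish. The recursion for $U_j$ is then the forward pass (6). So $U_j=a_j(\tau)$ and continuing scores $z_j(\tau)$, which gives (i).

At $\tau=1$ the norms are sums, and the two copies of $\varepsilon$ cancel:

$$z_j(1)=b_j+\sum_ia_i(1)W_{ij}.$$

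This is the original forward pass, which gives (ii).

**Relevance.** Take the stop-at-ties equilibrium at $\tau=1$, and write $\omega_+=\alpha$, $\omega_-=\beta$. A round from a neuron state $s_{j,q}$ to $s_{i,p}$ must continue, enter the stream $\kappa=pq$, and choose $i$. Therefore

$$w(s_{j,q}\to s_{i,p})=g_j\cdot\frac12\cdot2\omega_\kappa\cdot\frac{[a_iW_{ij}]^\kappa}{\Sigma_j^\kappa+\varepsilon}=[K_{ij}]^{pq}.\tag{11}$$

The last equality holds because at most one of the two terms in (1) is non-zero. If the denominator vanishes, play is absorbed and both sides are $0$.

Rounds from addition and pooling nodes keep the mover. They have weight $\frac12$ to each operand and weight $1$ to the winner, respectively. These are the shares claimed in (iii), and they also equal $[K_{ij}]^{pq}$. Lemma 1 and (2) now give both formulas in (iii).

**Deleting the gates.** Suppose there are no addition nodes, and let $K'$ be $K$ without the factors $g_j$. If $a_j\ne0$ and $K'_{ij}\ne0$, then $a_i\ne0$. So when $f(x)\ne0$, every path from $u$ with $K'(P)\ne0$ meets only open gates. Thus $f(x)K'(P)=f(x)K(P)$ for every path from $u$, and by (2) the two rules give the same $R$. ∎

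**Remark 1 (Temperatures other than one).** For $\tau\ne1$, stopping is governed by the game's own activations $a_j(\tau)$, as in the formal statement in Appendix C of Zimmermann et al. (2026). The original activations cannot be used instead. For one neuron with inputs $(1,1,1)$, weights $(1,1,-\frac32)$ and $b=\varepsilon=0$, we have $z=\frac12>0$ but $z(\frac12)=\sqrt2-\frac32<0$.

**Remark 2 (Gates behind an addition node).** An addition node can send relevance to a closed neuron, where the game stops, so the factor $g_j$ is then necessary. Take $f=[x]^++[-x]^+$ at $x=1$ with $(\alpha,\beta,\varepsilon)=(2,1,0)$. The game and the gated rule give the input relevance $1$, whereas the ungated rule gives $\frac12$.

## D Extension: Attention

*Proof of Theorem 3.* Lemma 2 gives $V_{kd}^\kappa=\log v_{kd}^\kappa$. Expanding the KL term shows that the choice of key is problem (5) with $\tau=1$ and masses $A_{tk}v_{kd}^\kappa$. So Lemma 2 solves both choices, and their Gibbs policies form an SPNE. From $(t,d)$, stream $\kappa$ reaches the input $(k,e)$ with probability

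$$\frac{A_{tk}v_{kd}^\kappa}{Z_{td}^\kappa}\cdot\frac{[X_{ke}W_{ed}]^\kappa}{v_{kd}^\kappa}=\frac{A_{tk}[X_{ke}W_{ed}]^\kappa}{Z_{td}^\kappa},$$

where both sides are $0$ if a denominator vanishes. Since $A\ge0$ has unit row sums, $Z_{td}^\kappa$ is the stream sum $\Sigma^\kappa$ of the affine map $X\mapsto O$. Hence (11) holds for this map, with $g=1$ and $\varepsilon=0$. Apply Lemma 1 to the one-edge paths $(t,d)\to(k,e)$, and sum against the occupations entering the head. This gives (7). ∎
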